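# Gaussian Optimality of the Coordinate Directions among All Sets of $2n$ Polling Directions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Direct search based on probabilistic descent needs a random polling set that is likely to contain a good descent direction. Which set of $m$ directions in $\mathbb{R}^n$ makes this most likely? Recent work shows that the regular simplex does when $m\le n+1$. We address the first range in which no regular simplex fits, up to the classical size $m=2n$.

We prove that the largest inner product of a standard Gaussian vector with $2n$ unit vectors in $\mathbb{R}^n$ is stochastically maximal when these vectors are an orthonormal basis and its negatives, and only then. No symmetry is assumed of the competing sets. Consequently, the randomly rotated coordinate directions maximize every positive moment of the positive part of the cosine measure, for the least favorable gradient. They also maximize the guaranteed probability of descent at all thresholds, up to an additive $\mathcal{O}(n^{-1/2}\ln^{3/2}n)$. For $n+2\le m\le 2n-1$, no set of unit directions is optimal at all thresholds.

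The main inequality also shows, in every dimension, that biorthogonal codes are optimal among $2n$ equiprobable signals of equal energy in white Gaussian noise, that the cube solves the isoperimetric problem for convex polytopes with at most $2n$ facets, and that the regular cross-polytope has the largest mean width among polytopes with at most $2n$ vertices in a ball.

**Keywords:** Direct search, probabilistic descent, cosine measure, Gaussian maxima, biorthogonal codes, isoperimetric problem.

## 1 Introduction

A direct-search method evaluates the objective function along a few polling directions and moves if one of them gives enough decrease. On a smooth function, the value of a polling set $D$ is measured by $\mathrm{cm}(D,v)$, the largest cosine between a direction of $D$ and the negative gradient $v$. Gratton, Royer, Vicente, and Zhang [5] showed that it suffices to draw a random set $\mathfrak{D}$ for which $\mathrm{cm}(\mathfrak{D},v)\ge\kappa$ holds with a large enough probability $p$. Their complexity bound improves as $p$ and $\kappa$ grow. They observed that two opposite directions maximize $p$ for every $\kappa$ among sets of two directions, and they asked for the best set of $m>2$ directions.

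This amounts to covering as much of the sphere as possible with $m$ equal caps. For $m\le n+1$ the answer is the regular simplex. Mulgund proved the Gaussian versions of this statement [11, 12], and the spherical version followed in [22]. For $m>n+1$ the simplex does not fit in $\mathbb{R}^n$, and finding the optimal directions is listed as an open problem in [12, Section 7]. The case of most interest for direct search is $m=2n$. The natural candidate is then $[Q\ -Q]$, with $Q$ orthogonal. It is the polling set of coordinate search, the benchmark in [5], and the basis of mirrored orthogonal sampling in evolution strategies [20].

In this paper we settle the Gaussian problem for $m=2n$. If $\xi$ is a standard Gaussian vector in $\mathbb{R}^n$ and $d_1,\dots,d_{2n}$ are any unit vectors, then
$$
\mathbb{P}\Big(\max_{1\le i\le 2n} d_i^\top\xi\le t\Big)\ \ge\ \mathbb{P}\big(\|\xi\|_\infty\le t\big)\qquad\text{for all }t>0, \tag{1}
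$$
with equality only for the columns of some $[Q\ -Q]$. This is a special case of a bound valid for all $m$ and $n$. For Gaussian polling directions, (1) gives exact optimality at every threshold. For unit directions it gives exact optimality of all positive moments, and optimality at every threshold up to an error that vanishes with the dimension. We do not prove exact optimality at every threshold for $2n$ unit directions. For $n+2\le m\le 2n-1$, we show that no set has that property.

Two cases of (1) were known. For $n\le3$ it follows from the results of Fejes Tóth on spherical caps [3] (see [1, 9]). For sets made of opposite pairs it is Šidák's inequality [17], which was applied to antipodal codes in [1] and whose counterpart for volume is due to Vaaler [18]. Local optimality of biorthogonal signal sets was studied by Weber [21]. To our knowledge, (1) and its three consequences in Section 6 are new in general dimension.

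The overall scheme of our proof is taken from [12]: minimize the probability at a fixed threshold, and bound its derivative with respect to the threshold at the minimizer. In [12] the bound comes from applying an induction hypothesis to the facets of the polyhedron defined by the directions. This is not available here, since a facet may have $2n-1$ neighbors, while the hypothesis would allow only $2n-2$. We replace the induction by a sharp one-dimensional inequality between the variance of a log-concave density and its value at an end of its support, in the spirit of [4, 7]. We sum it over the facets using the stationarity conditions, which are Gaussian analogues of classical conditions of Lindelöf [10] and Petty [13].

The paper is organized as follows. Section 2 formulates the design problem. Section 3 contains the one-dimensional inequality, and Section 4 the main theorem. Section 5 draws the consequences for polling, and Section 6 those for coding and convex geometry. Section 7 has final remarks and open issues.

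## 2 The design of polling sets

Let $D$ be a finite nonempty set of unit vectors in $\mathbb{R}^n$, and define
$$
h_D(x)=\max_{d\in D}d^\top x,\qquad P(D)=\{x\in\mathbb{R}^n: h_D(x)\le1\}.
$$
Then $\mathrm{cm}(D,v)=h_D(v)$ for a unit vector $v$, and the polyhedron $P(D)$ contains the unit ball. We call $D$ a *coordinate set of rank $r$* if it consists of $r$ orthonormal vectors and their negatives. When $r=n$, the polyhedron $P(D)$ is then a cube.

Throughout, $\xi$ is a standard Gaussian vector and $\mathfrak{u}=\xi/\|\xi\|$, which is uniform on the unit sphere and independent of $\|\xi\|$. The standard normal density and distribution function are $\phi$ and $\Phi$.

### 2.1 Unit directions

The gradient is unknown when a random set $\mathfrak{D}$ of unit vectors is drawn. The probability of descent that can be guaranteed is therefore
$$
p(\mathfrak{D},\kappa)=\inf_{\|v\|=1}\mathbb{P}\big(\mathrm{cm}(\mathfrak{D},v)\ge\kappa\big).
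$$
Independent copies of $\mathfrak{D}$ are $p(\mathfrak{D},\kappa)$-probabilistically $\kappa$-descent in the sense of [5, Definition 3.1].

Let $\sigma(D,\kappa)=\mathbb{P}(h_D(\mathfrak{u})\ge\kappa)$ be the fraction of the sphere covered by the caps of radius $\arccos\kappa$ centered at the points of $D$. Averaging over $v$ gives
$$
p(\mathfrak{D},\kappa)\ \le\ \mathbb{E}\,\sigma(\mathfrak{D},\kappa). \tag{2}
$$
Equality holds when $\mathfrak{D}=QD$, with $D$ fixed and $Q$ a uniformly distributed orthogonal matrix. Each direction is then uniform on the sphere, as required in [5]. Maximizing $p(\cdot,\kappa)$ thus reduces to maximizing $\sigma(\cdot,\kappa)$.

### 2.2 Gaussian directions

Another way to randomize, used in direct search in random subspaces [15], starts from a set $D$ of unit vectors in $\mathbb{R}^r$. One polls along $WD$, where $W$ is an $n\times r$ matrix with independent $N(0,1/n)$ entries. For a unit vector $v\in\mathbb{R}^n$, the vector $\sqrt n\,W^\top v$ is standard Gaussian in $\mathbb{R}^r$. Hence
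$$
\mathbb{P}\Big(\max_{\mathfrak{d}\in WD}\mathfrak{d}^\top v\ge\kappa\Big)=1-\Gamma(D,\kappa\sqrt n),\qquad\text{where}\quad \Gamma(D,t)=\mathbb{P}\big(h_D(\xi)\le t\big). \tag{3}
$$
The design problem is now to minimize $\Gamma(D,t)$, the Gaussian measure of $tP(D)$.

## 3 A variance bound in one dimension

Fix $\beta\ge0$ and let $\omega(u)=e^{-\beta u^2/2}$. The value $\beta=0$ will give the results on volume. Define
$$
z=\int_{-1}^1\omega(u)\,du,\qquad a_*=\frac{\omega(1)}{z},\qquad \nu=\frac1z\int_{-1}^1u^2\omega(u)\,du .
$$
Thus $\nu$ is the variance of the density $\omega/z$ on $[-1,1]$, and $a_*$ is its value at the endpoints. Integrating $(u\omega)'=\omega-\beta u^2\omega$ gives
$$
2a_*=1-\beta\nu. \tag{4}
$$
We will also use the function
$$
K(s)=\frac1{\omega(s)}\int_{-s}^su^2\omega(u)\,du,\qquad s\ge0 .
$$
It satisfies $K(0)=0$ and
$$
K'(s)=2s^2+\beta sK(s),\qquad\text{so that}\qquad K(s)=2\sum_{j\ge1}\frac{\beta^{j-1}s^{2j+1}}{3\cdot5\cdots(2j+1)}. \tag{5}
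$$
By the series, $K(s)/s^2$ increases from $0$. Moreover, $\sqrt K$ is convex, being the Euclidean norm of a sequence of nonnegative convex functions. From the definitions, (4), and (5),
$$
\nu=a_*K(1),\qquad \frac{K'(1)}{K(1)}=\frac{2a_*+\beta\nu}{\nu}=\frac1\nu. \tag{6}
$$

The first lemma says how far to the left an exponentially tilted weight must extend in order to balance its part on the right.

**Lemma 3.1** *Let $\ell,s>0$ and $\lambda\in\mathbb{R}$ satisfy $\int_{-\ell}^s ue^{\lambda u}\omega(u)\,du\le0$. Then*
$$
s(\ell-s)\ \ge\ \lambda K(s),
$$
*and the inequality is strict if $\lambda\ne0$.*

**Proof.** If $\lambda=0$, the integrand is odd, and so $\ell\ge s$. Let $\lambda\neq0$, and for $x>0$ put
$$
\delta(x)=\lambda K(x)/x,\qquad \ell_0(x)=x+\delta(x).
$$
We must show that $\ell>\ell_0(s)$, and we may assume that $\ell_0(s)>0$. The ratio $\ell_0(x)/x=1+\lambda K(x)/x^2$ is monotone and tends to $1$ as $x\to0$. Hence $\ell_0>0$ on $(0,s]$.

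Write $w(u)=e^{\lambda u}\omega(u)$ and $\Psi(x)=\int_{-\ell_0(x)}^x u\,w(u)\,du$. Then $\Psi(0^+)=0$ and
$$
\Psi'(x)=x\,w(x)-\ell_0\,w(-\ell_0)\,\ell_0'.
$$
By (5), $\ell_0'=1+2\lambda x+\beta x\delta-\delta/x$. Using $e^y\ge1+y$ and $\ln(1+y)\le y$, we obtain
$$
\frac{x\,w(x)}{\ell_0\,w(-\ell_0)}
=\exp\Big[-\ln\Big(1+\frac\delta x\Big)+\lambda(2x+\delta)+\beta x\delta+\frac{\beta\delta^2}2\Big]
\ \ge\ \ell_0'+\lambda\delta+\frac{\beta\delta^2}{2}.
$$
Since $\lambda\delta=\lambda^2K(x)/x>0$, we have $\Psi'>0$ on $(0,s]$, and thus $\Psi(s)>0$. If $\ell\le\ell_0(s)$, then $\int_{-\ell}^su\,w(u)\,du\ge\Psi(s)>0$, contrary to the assumption. □

We call a real random variable *admissible* if it is bounded above and has a density $g=\omega S$ with $S$ log-concave. Its *right end* is $b=\sup\{u:g(u)>0\}$, and its *end density* is $a=\lim_{u\uparrow b}g(u)$. Since $g$ is a log-concave density, this limit exists and all moments are finite. Translates of admissible variables are admissible, because $\omega(u+\mu)/\omega(u)$ is log-affine in $u$.

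**Lemma 3.2** *Let $Y$ be admissible, with mean zero, right end $b$, and end density $a$. Then*
$$
\mathbb{E}\,Y^2\ \ge\ aK(b).
$$
*If equality holds, then $Y\ge-b$ almost surely.*

**Proof.** The origin is interior to the support of $g$. On the interior of the support, $g$ is positive and locally Lipschitz. Since $\mathbb{E}\,Y=0$, for each $s\in(0,b)$ there is a unique $\ell(s)>0$ such that
$$
\int_{-\ell(s)}^s u\,g(u)\,du=0, \tag{7}
$$
and $-\ell(s)$ is interior to the support. By the implicit function theorem, $\ell$ is continuously differentiable, with $\ell\,g(-\ell)\,\ell'=s\,g(s)$.

Consider the locally Lipschitz function
$$
N(s)=\int_{-\ell(s)}^su^2g(u)\,du-K(s)g(s),\qquad 0<s<b .
$$
We have $N(0^+)=0$ and $\limsup_{s\uparrow b}N(s)\le\mathbb{E}\,Y^2-aK(b)$. For almost every $s$ the derivative $\lambda(s)=(\ln S)'(s)$ exists, and then (5) gives $(Kg)'=(2s^2+\lambda K)g$. The integral in $N$ has derivative $s(s+\ell)g(s)$. Therefore
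$$
N'(s)=g(s)\big[s(\ell(s)-s)-\lambda(s)K(s)\big]. \tag{8}
$$

Fix such an $s$ and write $\lambda=\lambda(s)$. By log-concavity, $S(u)e^{-\lambda u}$ is nondecreasing for $u\le s$. Hence $u\,S(u)\ge S(0)\,ue^{\lambda u}$ for all $u\le s$. Multiplying by $\omega$ and using (7), we get
$$
\int_{-\ell(s)}^s ue^{\lambda u}\omega(u)\,du\le0 .
$$
Lemma 3.1 and (8) now give $N'(s)\ge0$. Thus $N$ is nondecreasing, which proves the inequality.

If equality holds, then $N\equiv0$. The strict part of Lemma 3.1 gives $\lambda(s)=0$ almost everywhere, and (8) then gives $\ell(s)=s$. Letting $s\uparrow b$ in (7) and using $\mathbb{E}\,Y=0$, we find that $g$ has no mass below $-b$. □

We now remove the assumption on the mean and make the right-hand side affine in $a$. This is the form that can be summed over the facets of a polyhedron.

**Lemma 3.3** *Let $U$ be admissible, with right end $1$ and end density $a$. Then*
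$$
a\,\mathbb{E}\,(U^2+U)\ \ge\ \nu\,(2a-a_*). \tag{9}
$$
*If equality holds, then $a=a_*$ and $U\ge-1$ almost surely.*

**Proof.** The inequality is strict if $a=0$, so let $a>0$. Put $\mu=\mathbb{E}\,U$. The variable $U-\mu$ is admissible, with right end $1-\mu>0$ and end density $a$. By the convexity of $\sqrt K$ and (6),
$$
\sqrt{K(1-\mu)/K(1)}\ \ge\ 1-\frac{\mu}{2\nu}.
$$
Note also that $\nu a_*=\nu^2/K(1)$. We apply in turn Lemma 3.2, the arithmetic-geometric mean inequality, and the last display:
$$
\begin{aligned}
a\,\mathbb{E}\,(U^2+U)+\nu a_*
&\ \ge\ a(\mu^2+\mu)+a^2K(1-\mu)+\frac{\nu^2}{K(1)}\\
&\ \ge\ a(\mu^2+\mu)+2a\nu\sqrt{K(1-\mu)/K(1)}\\
&\ \ge\ 2a\nu+a\mu^2 .
\end{aligned}
$$
This proves (9). Equality forces $\mu=0$. Equality in the second step then gives $a=\nu/K(1)=a_*$, and equality in the first gives $U\ge-1$ almost surely. □

## 4 Optimality of the coordinate directions

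Instead of dilating the polyhedron, we vary the weight. For $\beta\ge0$, let
$$
Z(D,\beta)=\int_{P(D)}e^{-\beta\|x\|^2/2}\,dx .
$$
This is finite unless $\beta=0$ and $P(D)$ is unbounded. Displaying the dependence of $z$ on $\beta$, a change of variables gives
$$
\frac{Z(D,t^2)}{z(t^2)^n}=\frac{\Gamma(D,t)}{(2\Phi(t)-1)^n}\quad(t>0),\qquad \frac{Z(D,0)}{z(0)^n}=\frac{\operatorname{vol}P(D)}{2^n}. \tag{10}
$$
When $Z(D,\beta)$ is finite, let $X$ be a random vector with density $e^{-\beta\|x\|^2/2}/Z(D,\beta)$ on $P(D)$. Then
$$
\frac{\partial}{\partial\beta}\ln Z(D,\beta)=-\frac12\,\mathbb{E}\|X\|^2,\qquad \frac{d}{d\beta}\ln z(\beta)=-\frac\nu2. \tag{11}
$$
In Subsection 4.1 we bound $\mathbb{E}\|X\|^2$ from below when $D$ minimizes $Z(\cdot,\beta)$. In Subsection 4.2 we integrate this bound over $\beta$.

### 4.1 Analysis of minimizing sets

Fix $\beta\ge0$. We say that a set $D=\{d_1,\dots,d_{m_0}\}$ of distinct unit vectors is *minimizing* if $Z(D,\beta)$ is finite and no set of at most $m_0$ unit vectors gives a smaller value. Define
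$$
F_i=\{x\in P(D):d_i^\top x=1\},\qquad a_i=\frac1{Z(D,\beta)}\int_{F_i}e^{-\beta\|x\|^2/2},\qquad M=\mathbb{E}\,XX^\top .
$$
Integrals over $F_i$ and over $d_i^\perp$ are with respect to $(n-1)$-dimensional measure, which for $n=1$ is a unit point mass.

**Lemma 4.1** *If $D$ is minimizing, then*
$$
\sum_{i=1}^{m_0} a_id_i=-\beta\,\mathbb{E}X,\qquad \sum_{i=1}^{m_0} a_id_id_i^\top=I-\beta M. \tag{12}
$$
*Moreover, each $U_i=d_i^\top X$ is admissible, with right end $1$ and end density $a_i$.*

**Proof.** Let $\chi_i$ be the indicator function of $\{x:d_j^\top x\le1\text{ for all }j\ne i\}$. The hyperplanes $d_j^\top x=1$ are distinct, so $\chi_i$ is continuous at $y+d_i$ for almost every $y\in d_i^\perp$.

Take a unit vector $e\perp d_i$, and let $D_\tau$ be obtained from $D$ by replacing $d_i$ with $(d_i+\tau e)/\sqrt{1+\tau^2}$. Then
$$
Z(D_\tau,\beta)-Z(D,\beta)=\int_{d_i^\perp}e^{-\beta\|y\|^2/2}\int_1^{\sqrt{1+\tau^2}-\tau e^\top y}\chi_i(y+ud_i)\,\omega(u)\,du\,dy .
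$$
Divide by $\tau$ and let $\tau\to0$. If $\beta>0$, the resulting integrand is dominated by $(1+\|y\|)e^{-\beta\|y\|^2/2}$. If $\beta=0$, then $h_D(x)\ge c\|x\|$ for some $c>0$. The polyhedra $P(D_\tau)$ are then uniformly bounded for small $\tau$, and only a bounded set of $y$ contributes. In both cases the limit is $-\int_{F_i}(e^\top x)\,e^{-\beta\|x\|^2/2}$, and it vanishes because $D$ is minimizing. Since $d_i^\top x=1$ on $F_i$, we conclude that
$$
\frac1{Z(D,\beta)}\int_{F_i}x\,e^{-\beta\|x\|^2/2}=a_id_i. \tag{13}
$$

The outer normal of $P(D)$ on $F_i$ is $d_i$. Integrating the gradient of $e^{-\beta\|x\|^2/2}$ over $P(D)$ by the divergence theorem gives the first identity in (12). Integrating the Jacobian of $x\,e^{-\beta\|x\|^2/2}$, which is $(I-\beta xx^\top)e^{-\beta\|x\|^2/2}$, and using (13) gives the second. If $P(D)$ is unbounded, then $\beta>0$ and there is no contribution from infinity.

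Finally, $U_i$ has density $\omega S_i$, where $S_i(u)=0$ for $u>1$ and
$$
S_i(u)=\frac1{Z(D,\beta)}\int_{d_i^\perp}\chi_i(y+ud_i)\,e^{-\beta\|y\|^2/2}\,dy\qquad(u\le1).
$$
Marginals of log-concave functions are log-concave [14], so $S_i$ is log-concave. It is positive on $(-1,1)$ because $P(D)$ contains the unit ball. By dominated convergence, $\omega(u)S_i(u)\to a_i$ as $u\uparrow1$. □

**Proposition 4.1** *If $D$ is minimizing and has $m_0$ elements, then*
$$
\mathbb{E}\|X\|^2\ \ge\ n\nu+(2n-m_0)\,\nu a_*. \tag{14}
$$
*If equality holds, then $D$ is a coordinate set of rank $n$.*

**Proof.** The identities (12) give
$$
\sum_ia_i=n-\beta\operatorname{tr}M,\qquad
\sum_ia_i\,\mathbb{E}\,U_i=-\beta\|\mathbb{E}X\|^2,\qquad
\sum_ia_i\,\mathbb{E}\,U_i^2=\operatorname{tr}M-\beta\operatorname{tr}M^2 .
$$
Applying Lemma 3.3 to each $U_i$ and summing, we obtain
$$
\operatorname{tr}M-\beta\operatorname{tr}M^2-\beta\|\mathbb{E}X\|^2\ \ge\ 2\nu\,(n-\beta\operatorname{tr}M)-m_0\,\nu a_* .
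$$
By (4), $2n\nu a_*=n\nu-n\beta\nu^2$. The last inequality is therefore the same as
$$
\operatorname{tr}M-n\nu-(2n-m_0)\,\nu a_*\ \ge\ \beta\,\|M-\nu I\|_F^2+\beta\,\|\mathbb{E}X\|^2, \tag{15}
$$
where $\|\cdot\|_F$ is the Frobenius norm. Since $\operatorname{tr}M=\mathbb{E}\|X\|^2$, this proves (14).

Suppose that (14) is an equality. Then $\beta M=\beta\nu I$, and (9) is an equality for every $U_i$. In particular $a_i=a_*$ for all $i$, so (4) and (12) give
$$
\sum_id_id_i^\top=2I. \tag{16}
$$
Taking traces, we find $m_0=2n$. Also $U_i\ge-1$ almost surely, so $P(D)\subset\{x:d_i^\top x\ge-1\}$. The point $-d_i$ of $P(D)$ is thus on the boundary, and $d_j^\top(-d_i)=1$ for some $j$. This means that $d_j=-d_i$. Hence $D$ consists of the columns of $[Q\ -Q]$ for an $n\times n$ matrix $Q$, and (16) says that $QQ^\top=I$. □

### 4.2 The main theorem

For $t\ge0$, define
$$
\psi(t)=\int_t^\infty\zeta(s)\big(1-2s\,\zeta(s)\big)\,ds,\qquad\text{where}\quad \zeta(s)=\frac{\phi(s)}{2\Phi(s)-1}.
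$$
At $\beta=s^2$ we have $a_*=s\zeta(s)$ and, by (4), $\nu=(1-2s\zeta(s))/s^2$. Therefore
$$
\psi(\sqrt\beta)=\frac12\int_\beta^\infty\nu(\beta')\,a_*(\beta')\,d\beta'. \tag{17}
$$
In particular, $\psi$ is finite and positive on $[0,\infty)$ and tends to zero at infinity. It plays no role in the theorem when $m=2n$.

**Theorem 4.1** *Let $m,n\ge1$, and let $D$ be a nonempty set of at most $m$ unit vectors in $\mathbb{R}^n$. Then*
$$
\mathbb{P}\Big(\max_{d\in D}d^\top\xi\le t\Big)\ \ge\ \big(2\Phi(t)-1\big)^n\,e^{(2n-m)\psi(t)}\qquad\text{for all }t>0, \tag{18}
$$
*and*
$$
\operatorname{vol}P(D)\ \ge\ 2^n\,e^{(2n-m)\psi(0)}. \tag{19}
$$
*Equality holds in (18) for some $t>0$, or in (19), if and only if $m=2n$ and $D$ is a coordinate set of rank $n$.*

**Proof.** Let
$$
\Lambda(D,\beta)=\ln Z(D,\beta)-n\ln z(\beta)-(2n-m)\,\psi(\sqrt\beta).
$$
By (10), the two inequalities say that $\Lambda(D,\beta)\ge0$ for all $\beta\ge0$. By (11) and (17), whenever $Z(D,\beta)$ is finite,
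$$
\frac{\partial\Lambda}{\partial\beta}(D,\beta)=-\frac12\Big[\mathbb{E}\|X\|^2-n\nu-(2n-m)\,\nu a_*\Big], \tag{20}
$$
with a right derivative at $\beta=0$.

Represent sets of at most $m$ unit vectors by $m$-tuples, allowing repetitions. These tuples form a compact set, and $\Lambda$ is jointly continuous for $\beta>0$ by dominated convergence. Hence
$$
\Lambda_{\min}(\beta)=\min_{|D|\le m}\Lambda(D,\beta)
$$
is attained and is continuous on $(0,\infty)$. Since $\mathbb{P}(\|\xi\|\le t)\le\Gamma(D,t)\le1$ for every $D$, we see from (10) that $\Lambda_{\min}(\beta)\to0$ as $\beta\to\infty$.

Fix $\beta>0$ and let $D_\beta$ attain the minimum. This set is minimizing and has $m_0\le m$ elements. Proposition 4.1 and (20) give
$$
\limsup_{\eta\downarrow0}\frac{\Lambda_{\min}(\beta+\eta)-\Lambda_{\min}(\beta)}{\eta}
\ \le\ \frac{\partial\Lambda}{\partial\beta}(D_\beta,\beta)\ \le\ 0 .
$$
A continuous function whose upper right derivative is nowhere positive is nonincreasing. As $\Lambda_{\min}$ tends to zero at infinity, it is nonnegative, which proves (18). If $P(D)$ is bounded, (19) follows by letting $\beta\downarrow0$. Otherwise the volume is infinite.

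Now suppose that $\Lambda(D,\beta)=0$ for some $\beta\ge0$. By what we have proved, $D$ is minimizing for this $\beta$. Since $\Lambda(D,\cdot)\ge0$, its right derivative at $\beta$ is nonnegative. In view of (14) and (20), the set $D$ has exactly $m$ elements and (14) is an equality. Proposition 4.1 shows that $D$ is a coordinate set of rank $n$, and so $m=2n$. The converse is immediate. □

Taking $m=2n$ in (18) gives (1).

## 5 Consequences for polling

### 5.1 Gaussian directions

Combining (3) with Theorem 4.1 in dimension $r$ gives optimality at all thresholds simultaneously.

**Corollary 5.1** *Let $D$ be a set of at most $2r$ unit vectors in $\mathbb{R}^r$, and let $W$ be as in Subsection 2.2. For every unit vector $v\in\mathbb{R}^n$ and every $\kappa>0$,*
$$
\mathbb{P}\Big(\max_{\mathfrak{d}\in WD}\mathfrak{d}^\top v\ge\kappa\Big)\ \le\ 1-\big(2\Phi(\kappa\sqrt n)-1\big)^r,
$$
*with equality if and only if $D$ is a coordinate set of rank $r$.*

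Thus, with $2r$ evaluations and a Gaussian sketch of dimension $r$, no polling set does better than the columns of $[W\ -W]$.

### 5.2 Unit directions

Write $y_+=\max\{y,0\}$. In the next result the condition on the span is void when $r=n$.

**Corollary 5.2** *Let $n\ge2$ and $1\le r\le n$. Let $\mathfrak{D}$ be any random set of at most $2r$ unit vectors in $\mathbb{R}^n$ whose span has dimension at most $r$. Let $\mathfrak{D}_*$ be a uniformly rotated coordinate set of rank $r$.*

*(i) For every $q>0$,*
$$
\inf_{\|v\|=1}\mathbb{E}\big[\mathrm{cm}(\mathfrak{D},v)_+^q\big]\ \le\ \inf_{\|v\|=1}\mathbb{E}\big[\mathrm{cm}(\mathfrak{D}_*,v)^q\big].
$$
*If equality holds, then $\mathfrak{D}$ is almost surely a coordinate set of rank $r$.*

*(ii) There is an absolute constant $C$ such that, for all $\kappa\in[0,1]$,*
$$
p(\mathfrak{D},\kappa)\ \le\ p(\mathfrak{D}_*,\kappa)+C\,\frac{\ln^{3/2}n}{\sqrt n}.
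$$

**Proof.** Let $D$ be a realization of $\mathfrak{D}$, let $D_*$ be a coordinate set of rank $r$, and put $\Gamma_*(t)=(2\Phi(t)-1)^r$. Theorem 4.1, applied in an $r$-dimensional subspace containing $D$, gives
$$
\mathbb{P}\big(h_D(\xi)\ge t\big)\ \le\ 1-\Gamma_*(t)\ =\ \mathbb{P}\big(h_{D_*}(\xi)\ge t\big)\qquad(t>0). \tag{21}
$$
The inequality is strict unless $D$ is a coordinate set of rank $r$.

To prove (i), integrate (21) against $qt^{q-1}dt$ and use $h_D(\xi)=\|\xi\|\,h_D(\mathfrak{u})$. After dividing by $\mathbb{E}\|\xi\|^q$, we get $\mathbb{E}[h_D(\mathfrak{u})_+^q]\le\mathbb{E}[h_{D_*}(\mathfrak{u})^q]$, with the same equality case. The infimum over $v$ is at most the average over $v$, and the two coincide for $\mathfrak{D}_*$.

To prove (ii), it suffices by (2) to bound $\sigma(D,\kappa)-\sigma(D_*,\kappa)$. We may assume that $\kappa>0$, since $\sigma(D_*,0)=1$. By enlarging $C$, we may also assume that $\epsilon=2\sqrt{(\ln n)/n}$ is at most $1/2$. The chi-square bound $\mathbb{P}(|\|\xi\|^2/n-1|\ge\epsilon)\le2e^{-n\epsilon^2/8}$ (see [19, Chapter 2]) shows that $\|\xi\|/\sqrt n\in[1-\epsilon,1+\epsilon]$, except with probability at most $2/\sqrt n$. With $t_\pm=\kappa\sqrt n\,(1\pm\epsilon)$, (21) then yields
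$$
\sigma(D,\kappa)-\sigma(D_*,\kappa)\ \le\ \Gamma_*(t_+)-\Gamma_*(t_-)+\frac4{\sqrt n}
\ \le\ \Big(\sup_{t>0}t\,\Gamma_*'(t)\Big)\ln\frac{1+\epsilon}{1-\epsilon}+\frac4{\sqrt n}.
$$
Let $y=2(1-\Phi(t))$, so that $t\,\Gamma_*'(t)=2rt\phi(t)(1-y)^{r-1}$. The Mills ratio bound $2\phi(t)\le(t+1)y$ and the inequality $ry(1-y)^{r-1}\le1$ give $t\,\Gamma_*'(t)\le t(t+1)$. Also $t\,\Gamma_*'(t)\le2nt\phi(t)$. Using the first estimate for $t\le2\sqrt{\ln n}$ and the second otherwise, we see that the supremum is $\mathcal{O}(\ln n)$. □

The case $q=1$ of (i) concerns the expected decrease of complete polling on a linear function, the criterion studied in [6]. The case $q=2$ concerns $f(x)=\|x\|^2$, on which an exact forward line search along the best polling direction multiplies $f$ by $1-\mathrm{cm}(D,-x)_+^2$.

### 5.3 Between the simplex and the coordinate directions

For the sizes strictly between $n+1$ and $2n$, the set asked for in [5] does not exist.

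**Proposition 5.1** *Let $n+2\le m\le2n-1$. Among random sets of at most $m$ unit vectors in $\mathbb{R}^n$, none maximizes $p(\cdot,\kappa)$ for all $\kappa\in[0,1]$.*

The proof is independent of Theorem 4.1 and is given in Appendix A. It uses the structure of optimal packings in this range [8] and parallels the corresponding result of Cohn and Kumar for energy minimization [2].

## 6 Other contexts

Theorem 4.1 also solves three extremal problems outside optimization. In the first, one of $2n$ equally likely signals $\lambda d_i$ is sent, where $\lambda>0$ and $\|d_i\|=1$. The receiver observes $\lambda d_i+\xi$ and decodes by maximum likelihood. The code is called biorthogonal when the $d_i$ form a coordinate set of rank $n$.

**Corollary 6.1** *Let $n\ge2$.*

*(i) For every $\lambda>0$, the probability of correct decoding for $2n$ such signals in $\mathbb{R}^n$ is maximal if and only if the code is biorthogonal.*

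*(ii) Every $n$-dimensional convex polytope with at most $2n$ facets and volume $V$ has surface area at least $2nV^{(n-1)/n}$, with equality if and only if it is a cube.*

*(iii) Among convex hulls of at most $2n$ points of the unit ball of $\mathbb{R}^n$, the mean width is maximal exactly for the inscribed regular cross-polytopes.*

**Proof.** (i) With $D=\{d_1,\dots,d_{2n}\}$, the probability of correct decoding is
$$
\frac1{2n}\int_{\mathbb{R}^n}\max_i\frac{e^{-\|y-\lambda d_i\|^2/2}}{(2\pi)^{n/2}}\,dy=\frac{e^{-\lambda^2/2}}{2n}\,\mathbb{E}\,e^{\lambda h_D(\xi)} .
$$
Inequality (1) holds trivially for $t\le0$, so $h_D(\xi)$ is stochastically dominated by $\|\xi\|_\infty$. The two laws differ unless the code is biorthogonal.

(ii) Let $D$ be the set of outer unit normals of the polytope $T$. The support function of $P(D)$ equals $1$ on $D$. Hence the surface area of $T$ is $n$ times the mixed volume $V(T,\dots,T,P(D))$. Minkowski's first inequality [16, Theorem 7.2.1] states that this mixed volume is at least $V^{(n-1)/n}(\operatorname{vol}P(D))^{1/n}$, with equality exactly when $T$ and $P(D)$ are homothetic. It remains to apply (19) with $m=2n$, together with its equality case.

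(iii) We may assume that some of the points are nonzero. Let $D$ consist of these points, normalized. Their hull is contained in $\operatorname{conv}(D\cup\{0\})$, whose mean width is $2\,\mathbb{E}\,h_D(\mathfrak{u})_+$. By the proof of Corollary 5.2(i), with $r=n$ and $q=1$, this is maximal exactly for coordinate sets of rank $n$. Since mean width is strictly monotone under inclusion of compact convex sets, the claim follows. □

## 7 Concluding remarks

Polling along an orthonormal basis and its negatives is the oldest choice in direct search. We have shown that it is the unique optimal configuration of $2n$ directions for every Gaussian threshold and for every positive moment of the positive part of the cosine measure. The comparison is with all configurations. Both the pairing of opposite directions and their orthogonality come out of the equality case in (15).

**Open issues**

For unit directions and all thresholds simultaneously, the question of [5] has a positive answer for $m\le n+1$ by [22], and a negative one for $n+2\le m\le2n-1$ by Proposition 5.1. For $m=2n$, integrating over $\kappa$ and using Corollary 5.2(i) shows that coordinate sets are the only candidates. We conjecture that they are optimal for every $\kappa$, that is, that the error term in Corollary 5.2(ii) can be removed. Our argument does not give this, because the marginals of the uniform measure on the uncovered part of the sphere need not be log-concave.

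The bound (18) is attained only for $m=2n$. The exact Gaussian optimum for the other values $m>n+1$ remains to be determined.

## A Proof of Proposition 5.1

**Proof.** Write $m=n+s$, with $2\le s\le n-1$. Suppose that $\mathfrak{D}$ maximizes $p(\cdot,\kappa)$ for all $\kappa$. By (2) and its equality case, for each $\kappa$ the set $\mathfrak{D}$ almost surely maximizes $\sigma(\cdot,\kappa)$. Hence some realization $D$ maximizes $\sigma(\cdot,\kappa)$ for all $\kappa=\cos(\pi/4+\eta)$ with rational $\eta\in[0,1/2]$. We will improve on $D$ for small $\eta>0$. Implicit constants below may depend on $n$.

For $\eta=0$, the caps centered at $m$ of the vectors $\pm e_i$ have disjoint interiors. The same must then hold for $D$. So $D$ has $m$ elements, with pairwise nonpositive inner products. Its Gram matrix has nullity at least $s$ and splits into irreducible diagonal blocks of the form $I-B$, with $B$ entrywise nonnegative. These blocks are positive semidefinite, so by the Perron–Frobenius theorem each has nullity at most one. Blocks of size one are nonsingular. There are therefore at least $s$ blocks of size two or more.

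Choose two vectors from each of $s$ such blocks. They form at least $2s(s-1)$ orthogonal pairs. Since $m>2s$, there is a further vector, and it is orthogonal to at least $2(s-1)$ of the chosen ones. Hence the number $N_0$ of orthogonal pairs in $D$ satisfies
$$
N_0\ \ge\ 2s(s-1)+1. \tag{22}
$$

Now let $\eta>0$ be small. The projection of $\mathfrak{u}$ on a plane has a uniform angle and an independent length, which exceeds $\varrho$ with probability $(1-\varrho^2)^{(n-2)/2}$. Two caps whose centers make an angle $2\vartheta$ thus intersect in a set of measure
$$
L(\vartheta)=\frac1\pi\int_\vartheta^{\pi/4+\eta}\Big(1-\frac{\kappa^2}{\cos^2y}\Big)^{(n-2)/2}dy
$$
if $\vartheta\le\pi/4+\eta$, and of measure zero otherwise. For $y$ near $\pi/4$, the integrand has the exact order $(\pi/4+\eta-y)^{(n-2)/2}$. Therefore, for some $c>0$,
$$
L(\pi/4)\ge c\,\eta^{n/2},\qquad L\big(\pi/4-\mathcal{O}(\eta^2)\big)=L(\pi/4)+\mathcal{O}(\eta^{n/2+1}). \tag{23}
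$$

To build a competitor, write $\mathbb{R}^n=\mathbb{R}^s\oplus\mathbb{R}^{n-s}$. Let $w_0,\dots,w_{n-s}$ be unit vectors in the second factor with pairwise inner products $-1/(n-s)$. With $\tau=4n\eta$, put
$$
D'=\Big\{\frac{\pm e_i+\tau w_0}{\sqrt{1+\tau^2}}:1\le i\le s\Big\}\cup\{w_1,\dots,w_{n-s}\}.
$$
This set has $m$ elements. Exactly $2s(s-1)$ of its pairs have inner product $\tau^2/(1+\tau^2)=\mathcal{O}(\eta^2)$. For small $\eta$, all other pairs have inner product at most $-2\eta<\cos(\pi/2+2\eta)$, so their caps are disjoint.

In both $D$ and $D'$, a sum of three distinct vectors has norm at most $\sqrt3+\mathcal{O}(\eta^2)<3\kappa$, so no three caps meet. In $D$, only the caps of orthogonal pairs meet when $\eta$ is small. By inclusion-exclusion, (22), and (23),
$$
\sigma(D',\kappa)-\sigma(D,\kappa)=N_0L(\pi/4)-2s(s-1)L\big(\pi/4-\mathcal{O}(\eta^2)\big)\ \ge\ c\,\eta^{n/2}-\mathcal{O}(\eta^{n/2+1}).
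$$
This is positive for small rational $\eta>0$, a contradiction. □
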